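# Diagonal normalization of gradient enhanced ℓ₁-minimization and a stable form of Hahn's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient enhanced $\ell_1$-minimization makes its design matrix isotropic by a diagonal normalization. By Hahn's theorem, this is possible only for Jacobi, Laguerre and Hermite expansions. We ask when a diagonal normalization still gives a condition number that is bounded independently of the degree and the dimension. For doubling measures on $[-1,1]$ we give a complete answer: the measure must have a density that satisfies Muckenhoupt's $A_2$ condition on interior intervals. The preconditioner for the derivative data is then unique up to bounded factors. We deduce sparse recovery guarantees for non-classical expansions, and we also treat exponential weights on the real line.

## 1. Introduction

A common task in uncertainty quantification is to approximate a function of $d$ independent random inputs from few model runs. A polynomial chaos expansion (PCE) does this in the orthonormal polynomials of the input distribution. When the expansion is sparse, its coefficients can be found by $\ell_1$-minimization, and when an adjoint solver is available, gradients can be added to the data.

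Peng, Hampton and Doostan [18] analyzed this approach for Hermite expansions. Guo, Narayan and Zhou [10] treated Jacobi expansions, using a row preconditioner $\mathbf W$ and a diagonal column normalization $\mathbf P$ that make the design matrix isotropic in the mean. Adcock and Sui [1] proved Sobolev error bounds for Sturm–Liouville bases.

All of these works need the derivatives of the basis functions to be orthogonal. Among polynomials, only the three classical families have this property [11]. For other distributions, [10] proposes a full matrix $\mathbf P$, while [14] replaces polynomials by eigenfunctions of a differential operator. Either remedy changes the basis in which sparsity is promoted.

Sparse recovery does not require exact isotropy, however. A bounded condition number is enough [7]. This suggests the following question.

> For which input distributions can $\mathbf W$ be chosen so that a diagonal $\mathbf P$ gives a condition number bounded in both the degree and the dimension?

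Our main result, Theorem 3.2, answers it for all doubling measures on $[-1,1]$. The criterion involves no smoothness and no differential equation. For instance, the density may vanish to any finite order at the endpoints, but an interior zero of order one or more rules out every choice of derivative weight.

Earlier extensions of Hahn's theorem, such as [6], are algebraic: each derivative is required to be a combination of boundedly many orthogonal polynomials. The closest analytic work concerns Bernstein and Jackson inequalities for doubling and $A_p$ weights [15, 16]. When the density, written in the variable $\theta=\arccos x$, is an $A_2$ weight on the whole circle, our sufficiency statement follows from weighted Littlewood–Paley theory (compare [2]). That hypothesis already excludes the uniform distribution. To our knowledge, the general criterion, its necessity and the uniqueness of the preconditioner are new.

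Section 2 reduces the question to one variable, and Section 3 states the results. Sections 4 and 5 contain remarks and examples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Polynomial chaos expansions

Let $\mu$ be a probability measure on an interval $\Gamma$, with infinite support and finite moments. Let $p_0,p_1,\dots$ be its orthonormal polynomials. For a univariate $f$, we write $\|f\|$ for its $L^2(\mu)$ norm, $c_k$ for its coefficients, and $E_n(f)$ for its distance to the polynomials of degree less than $n$. If $f$ is a polynomial and $(\Lambda_k)$ is a sequence with $\Lambda_0=0$, summation by parts gives

$$\sum_k\Lambda_kc_k^2=\sum_{n\ge1}(\Lambda_n-\Lambda_{n-1})E_n(f)^2. \tag{2.1}$$

In $d$ variables we use the basis $\psi_{\mathbf k}(\mathbf x)=\prod_lp_{k_l}(x_l)$, $|\mathbf k|\le n$, which has $M=\binom{n+d}{d}$ elements. Constants implied by $\lesssim$ and $\asymp$ depend only on the univariate measures involved.

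### 2.2. The gradient enhanced approach

Let $\tilde{\mathbf\Phi}$ contain the values and first partial derivatives of the basis at $N$ i.i.d. points, and let $\tilde{\mathbf f}$ contain the corresponding data. The method of [10] solves

$$\min_{\mathbf y}\|\mathbf y\|_1\quad\text{subject to}\quad\widehat{\mathbf\Phi}\mathbf y=\mathbf W\tilde{\mathbf f},\qquad\widehat{\mathbf\Phi}=\mathbf W\tilde{\mathbf\Phi}\mathbf P, \tag{2.2}$$

and returns the coefficients $\mathbf P\mathbf y$.

The diagonal matrix $\mathbf W$ is specified by a second nonzero measure $\nu$ on $\Gamma$ with finite moments. Put $\mu_0=\mu^{\otimes d}$, and let $\mu_l$ be this product with its $l$th factor replaced by $\nu$. Function rows are multiplied by the square root of the density of $\mu_0$ relative to the sampling measure. Rows for $\partial_l$ are weighted in the same way using $\mu_l$. In [10], $\nu$ is a multiple of $(1-x^2)\mu$ for Jacobi expansions, and $\nu=\mu$ for Hermite expansions.

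We then have $\mathbb E[N^{-1}\widehat{\mathbf\Phi}^T\widehat{\mathbf\Phi}]=\mathbf{PGP}$, where

$$\mathbf c^T\mathbf G\mathbf c=\int f^2\,d\mu_0+\sum_{l=1}^d\int(\partial_lf)^2\,d\mu_l,\qquad f=\sum c_{\mathbf k}\psi_{\mathbf k}.$$

The normalization that gives $\mathbf{PGP}$ a unit diagonal is

$$\mathbf P_{\mathbf k,\mathbf k}=\Big(1+\sum_l\lambda_{k_l}\Big)^{-1/2},\qquad\lambda_k=\int(p_k')^2\,d\nu. \tag{2.3}$$

We call $(\mu,\nu)$ a **stable pair** if there is a constant $C$ such that, for every $n$ and $d$, some positive diagonal $\mathbf P$ gives $\operatorname{cond}(\mathbf{PGP})\le C$.

**Lemma 2.1.** *The pair $(\mu,\nu)$ is stable if and only if, for some $\kappa\ge1$ and all univariate polynomials $f$,*

$$\kappa^{-1}\sum_k\lambda_kc_k^2\le\int(f')^2\,d\nu\le\kappa\sum_k\lambda_kc_k^2. \tag{2.4}$$

*In that case, (2.3) puts the spectrum of $\mathbf{PGP}$ in $[\kappa^{-1},\kappa]$ for all $n$ and $d$.*

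*Proof.* Assume (2.4). Apply it in the variable $x_l$ and integrate over the other variables. This shows that $\int(\partial_lf)^2d\mu_l$ is within a factor $\kappa$ of $\sum\lambda_{k_l}c_{\mathbf k}^2$. Summing over $l$ gives the spectral bound.

Conversely, if a diagonal scaling of $\mathbf G$ has spectrum in $[1,C]$, its diagonal entries also lie in $[1,C]$. The scaling (2.3) therefore has spectrum in $[C^{-1},C]$. Testing on $f(x_1)\cdots f(x_d)$ with $\|f\|=1$ gives

$$C^{-1}\le\frac{1+d\int(f')^2d\nu}{1+d\sum\lambda_kc_k^2}\le C.$$

Now let $d\to\infty$. ∎

Thus stability means that the normalized derivatives form a Riesz sequence in $L^2(\nu)$. Hahn's theorem concerns the case $\kappa=1$.

## 3. Diagonal normalization for non-classical expansions

### 3.1. Bounded perturbations of classical densities

We start with a case in which the constants are explicit. A Jacobi, Laguerre or Gaussian density $\rho_0$ satisfies $\int q\,(f')^2\rho_0\,dx=\sum\Lambda_kc_k^2$ in its own basis. Here $(q,\Lambda_k)$ equals $(1-x^2,\,k(k+\alpha+\beta+1))$, $(x,k)$ or $(1,k)$, respectively.

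**Proposition 3.1.** *Let $d\mu=h\rho_0\,dx$ with $0<h_-\le h\le h_+$, and let $\nu=q\mu$. Define $\mathbf P$ by (2.3), with the classical $\Lambda_k$ in place of $\lambda_k$. Then $\mathbf{PGP}$ has spectrum in $[h_-/h_+,\,h_+/h_-]$ for all $n$ and $d$.*

*Proof.* Passing from $\rho_0$ to $h\rho_0$ multiplies $\int q(f')^2\rho_0\,dx$ and each $E_n(f)^2$ by factors in $[h_-,h_+]$. Since $\Lambda_k$ increases, (2.1) gives (2.4) with $\Lambda_k$ in place of $\lambda_k$ and $\kappa=h_+/h_-$. The first part of the proof of Lemma 2.1 now applies. ∎

### 3.2. Doubling measures on a bounded interval

A measure $\mu$ on $[-1,1]$ is *doubling* if $\mu(2J)\le C\mu(J)$ for every interval $J\subset[-1,1]$. Here $tJ$ is the concentric interval of length $t|J|$. This is the usual general class for weighted polynomial inequalities [15]. It contains the generalized Jacobi weights and also some singular measures.

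**Theorem 3.2.** *For a doubling probability measure $\mu$ on $[-1,1]$, the following are equivalent.*

*(i) The pair $(\mu,\nu)$ is stable for some finite nonzero measure $\nu$ on $[-1,1]$.*

*(ii) For all polynomials $f$,*
$$\int(1-x^2)(f')^2\,d\mu\asymp\sum_kk^2c_k^2.$$

*(iii) The measure $\mu$ has a density $\rho$, and*
$$\int_J\rho\,dx\int_J\frac{dx}{\rho}\lesssim|J|^2\quad\text{for all intervals }J\subset(-1,1)\text{ with }|J|\le\operatorname{dist}(J,\{\pm1\}). \tag{3.1}$$

*When these conditions hold, $(\mu,\nu)$ is stable if and only if $\nu\asymp(1-x^2)\mu$, and then $\lambda_k\asymp k^2$.*

*Proof.* See Appendices A.2 and A.3. ∎

Statement (i) assumes no regularity of $\nu$ and no growth or monotonicity of $\lambda_k$. The factor $1-x^2$ and the quadratic growth, which in [10] come from the Jacobi differential equation, are forced by stability alone.

We next apply the theorem to sparse recovery. Consider the densities

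$$\rho(x)=h(x)(1-x)^\alpha(1+x)^\beta\prod_{l=1}^r|x-t_l|^{\gamma_l}, \tag{3.2}$$

where $h$ is positive and Lipschitz on $[-1,1]$ and the $t_l\in(-1,1)$ are distinct. As in [10], the coherence $\beta_L$ is the supremum, over columns and points, of the squared norm of the $d+1$ entries that one point contributes to one column of $\widehat{\mathbf\Phi}$. We write $\sigma_s(\cdot)_1$ for the best $s$-term error in $\ell_1$.

**Corollary 3.3.** *In (3.2), let $\alpha,\beta\ge-\frac12$ and $0\le\gamma_l<1$. Use Chebyshev sampling, $\nu=(1-x^2)\mu$ and the diagonal matrix (2.3). There is $C=C(\rho)$ such that $\beta_L\le C^d$ for every $n$. Moreover, if*

$$N\ge C^ds\,\big[\log^2(2s)\log(eM)+\log(2/\epsilon)\big],$$

*then the following holds with probability at least $1-\epsilon$. For the data of any $\mathbf c\in\mathbb R^M$, every solution $\hat{\mathbf y}$ of (2.2) satisfies*

$$\|\hat{\mathbf y}-\mathbf P^{-1}\mathbf c\|_2\le s^{-1/2}\sigma_s(\mathbf P^{-1}\mathbf c)_1.$$

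*In particular, all $s$-sparse expansions are recovered exactly.*

*Proof.* See Appendix A.4. ∎

By Lemma 2.1, the left side is equivalent to the error in the Sobolev norm defined by $\mathbf G$. The bound on $\beta_L$ extends the degree-independent coherence estimate of [10] beyond Jacobi expansions. For function values alone, non-classical weights were treated in [20].

### 3.3. Exponential weights on the real line

On $\mathbb R$ we sample from $\mu$ and keep the Hermite choice $\mathbf W=\mathbf I$, that is, $\nu=\mu$.

**Theorem 3.4.** *Suppose $\mu$ has a density $\rho\asymp e^{-|x|^\gamma}$ with $\gamma>1$. Then $(\mu,\mu)$ is stable, and $\lambda_k\asymp k^{2-2/\gamma}$. The statement is false for $\gamma=1$.*

*Proof.* See Appendix A.5, and Section 5.3 for $\gamma=1$. ∎

## 4. Further discussions

The inputs need not be identically distributed. The spectral bound in Lemma 2.1 holds with the largest of the univariate constants $\kappa$.

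Theorem 3.2 also identifies the doubling measures that satisfy the Jackson inequality $kE_k(f)\lesssim\|\sqrt{1-x^2}f'\|$. This inequality follows from (ii), and Steps 3 and 5 of Appendix A.3 show that it implies (iii).

We do not classify non-doubling measures. Our necessity proof also uses uniformity in $d$, so it does not decide when the condition number is bounded for one fixed dimension.

## 5. Examples

### 5.1. Common input distributions

The triangular density $1-|x|$ equals $\frac34(1-x^2)$ times a factor in $[\frac23,\frac43]$. By Proposition 3.1, the choice $\Lambda_k=k(k+3)$ gives a condition number of at most $4$, for all degrees and dimensions. For the standard normal distribution truncated to $[-1,1]$, the Legendre choice $\Lambda_k=k(k+1)$ gives at most $e$.

### 5.2. Interior zeros

If all exponents in (3.2) exceed $-1$, the density is doubling. Condition (3.1) then holds exactly when every $\gamma_l<1$, whatever $\alpha$ and $\beta$ are. Thus $\frac34|x|^{1/2}$ belongs to a stable pair. The densities $|x|$ and $\frac32x^2$ do not, and neither does any singular doubling measure.

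### 5.3. The hyperbolic secant distribution

Let $\rho=\frac12\operatorname{sech}(\pi x/2)$, which after a dilation is comparable to $e^{-|x|}$. Its orthonormal polynomials are of Meixner–Pollaczek type (see [5] for their use in approximation theory), and

$$\sum_kp_k(x)t^k=(1+t^2)^{-1/2}e^{x\arctan t}.$$

Differentiation gives $p_k'=p_{k-1}-\frac13p_{k-3}+\frac15p_{k-5}-\cdots$, so $\lambda_k\le\pi^2/8$ when $\nu=\mu$. But differentiation is then a triangular Toeplitz matrix whose symbol $\arctan t$ is unbounded in the unit disc. It is therefore unbounded on $\ell_2$, and the upper bound in (2.4) fails.

## 6. Conclusion

A diagonal normalization remains well conditioned far beyond the three classical families. Among doubling measures, its range is described exactly by the interior $A_2$ condition, and the derivative weight $1-x^2$ is essentially the only possible one.

## Appendix A. Proofs

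### A.1. Tools

In A.1–A.4, $\mu$ is doubling on $[-1,1]$, so it has no atoms. Let $m$ be the even measure on the circle whose image under $x=\cos\theta$ is $\mu$. We identify $f(x)$ with $f(\cos\theta)$ and use a dot for $d/d\theta$, so that $\|\dot f\|^2=\int(1-x^2)(f')^2d\mu$. Distances between angles are measured on the circle.

The measure $m$ is doubling, because the cosine maps adjacent subintervals of $[0,\pi]$ of equal length to intervals of comparable length. Write $m(\theta,r)$ for the measure of the arc with center $\theta$ and radius $r$. There are $\eta>0$ and $L>2$ for which the standard estimates

$$\Big(\frac Rr\Big)^{\eta}\lesssim\frac{m(\theta,R)}{m(\theta,r)}\lesssim\Big(\frac Rr\Big)^{L-1},\qquad\int\Big(1+\frac{|\theta-\phi|}r\Big)^{-L}dm(\phi)\lesssim m(\theta,r) \tag{A.1}$$

hold for $0<r\le R\le\pi$.

If $\Psi$ and all its derivatives are $O((1+|\xi|)^{-2})$, Poisson summation gives

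$$\Big|\sum_{k\in\mathbb Z}\Psi(k/n)e^{ik\theta}\Big|\le C_l\,n(1+n|\theta|)^{-l}\quad\text{for every }l. \tag{A.2}$$

Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Put $K_n=\frac1{2\pi}\sum\chi(k/n)e^{ik\theta}$, which has degree less than $n$. For a complex trigonometric polynomial $T$ of degree at most $n$, define

$$T^*(\theta)=\max_\phi|T(\phi)|(1+n|\theta-\phi|)^{-L}.$$

The next lemma is a form of Peetre's maximal inequality, known for doubling weights [8, 15]. We include a proof because $m$ may be singular.

**Lemma A.1.**

*(a) We have $(\dot T)^*\lesssim nT^*$.*

*(b) For each $\theta$ there is an arc $B$ of length at most $2/n$ such that $|T|\ge T^*(\theta)/2$ on $B$ and $\int_B|T|^2dm\gtrsim T^*(\theta)^2m(\theta,1/n)$.*

*(c) We have $\|T^*\|\lesssim\|T\|$.*

*Proof.* Part (a) follows from $\dot T=\dot K_{2n}*T$ and (A.2).

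Let $\phi$ attain the maximum defining $T^*(\theta)$. By (a), $|\dot T|\lesssim n|T(\phi)|$ within distance $1/n$ of $\phi$. Hence $|T|\ge|T(\phi)|/2$ on an arc $B$ with center $\phi$ and radius $\delta/n$, for a fixed $\delta\le1$. Doubling gives $m(\theta,1/n)\lesssim(1+n|\theta-\phi|)^Lm(B)$, and (b) follows.

Averaging over $B$ also gives

$$T^*(\theta)^2\lesssim\int\frac{|T(t)|^2\,dm(t)}{(1+n|\theta-t|)^{2L}\,m(t,1/n)}.$$

Integrating in $\theta$ and using (A.1) proves (c). ∎

Put $\Delta_n(\theta)=|\sin\theta|/n+1/n^2$.

**Lemma A.2.** *There is $\delta>0$ with the following property. For $n\ge1$ and $\theta_0\in[0,\pi]$, some polynomial $g$ of degree at most $n$ satisfies*

$$\|g\|^2\lesssim m(\theta_0,1/n),\qquad g'(\cos\theta)\gtrsim\Delta_n(\theta_0)^{-1}\quad\text{for }|\theta-\theta_0|\le\delta/n.$$

*Moreover,*

$$\sum_{k\le n}p_k'(\cos\theta)^2\asymp\frac1{\Delta_n(\theta)^2\,m(\theta,1/n)}. \tag{A.3}$$

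*Proof.* If $\deg f\le n$, then

$$|f'(\cos\theta)|\lesssim f^*(\theta)/\Delta_n(\theta). \tag{A.4}$$

For $|\sin\theta|\ge1/n$, this is Lemma A.1(a). Otherwise, use $\dot f(0)=\dot f(\pi)=0$, the mean value theorem and $(\ddot f)^*\lesssim n^2f^*$.

Let $r=\lceil n/2\rceil$ and $x_0=\cos\theta_0$, and set

$$v=r^{-2}\big[K_r(\theta-\theta_0)^2+K_r(\theta+\theta_0)^2\big],\qquad g=\frac{(x-x_0)v}{\Delta_n(\theta_0)}.$$

Then $v$ is even, $\deg v<n$ and $v(\theta_0)\gtrsim1$. For $\theta\in[0,\pi]$ and $t=n|\theta-\theta_0|$, we have

$$v\lesssim(1+t)^{-L-2},\qquad|x-x_0|\le\Delta_n(\theta_0)(t+t^2).$$

The bound on $\|g\|$ follows from (A.1). For $t\le1$, Lemma A.1(a) and (A.4) give $\Delta_n(\theta_0)g'=v+(x-x_0)v'=v(\theta_0)+O(t)$. This proves the bound on $g'$.

The sum in (A.3) is the maximum of $f'(\cos\theta)^2/\|f\|^2$ over $\deg f\le n$. The polynomial $g$ gives the lower bound. The upper bound follows from (A.4) and Lemma A.1(b). ∎

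Finally, suppose that the inequality in (3.1) holds whenever $|J|\le t\operatorname{dist}(J,\{\pm1\})$, for one $t>0$. Then it holds for every $t$, with a different constant. To see this, cut $J$ into boundedly many equal pieces, each of which has measure $\asymp\mu(J)$ by doubling.

### A.2. Proof of Theorem 3.2: sufficiency

Suppose (ii) holds and $\nu\asymp(1-x^2)\mu$. Taking $f=p_k$ gives $\lambda_k\asymp k^2$, so (2.4) holds and the pair is stable.

We now show that (iii) implies (ii). We compare polynomials with piecewise linear functions, as in multilevel norm equivalences [9].

Write $dm=w\,d\theta$. On an interval $I\subset(0,\pi)$ with $|I|\le2\operatorname{dist}(I,\{0,\pi\})$, the function $\sin\theta$ is comparable to a constant. By (3.1) and the last remark of A.1, $w\in A_2(I)$ uniformly over such $I$. That is, $\int_{I'}w\int_{I'}w^{-1}\lesssim|I'|^2$ for all intervals $I'\subset I$. We use two classical consequences, whose constants depend only on the $A_2$ bound.

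- **Haar inequality** [12, 19]. If $g_0$ is the Lebesgue mean of $g$ on $I$ and $g_1,g_2,\dots$ are its dyadic martingale differences, then $\int_Ig^2w\asymp\sum_j\int_Ig_j^2w$.
- **Self-improvement** [17]. For some $\tau>0$ we have $w\in A_{2-2\tau}(I)$. Consequently,
$$m(I)/m(I')\lesssim(|I|/|I'|)^{2-2\tau}\qquad(I'\subset I). \tag{A.5}$$

We may assume $\tau\le\min(\frac12,\frac\eta2)$.

At level $j\ge1$, divide $[0,\pi]$ into cells of length $h_j=\pi2^{-j}$. Let $\mathcal A_jg$ be zero on the two end cells and equal to the Lebesgue mean of $g$ on each other cell. Thus $\mathcal A_1=0$. Put $\mathcal D_j=\mathcal A_j-\mathcal A_{j-1}$ for $j\ge2$.

The intervals $[h_j,2h_j]$, $j\ge2$, and their reflections in $\pi/2$ tile $(0,\pi)$. Applying the Haar inequality on each of them gives $\|g\|^2\asymp\sum_j\|\mathcal D_jg\|^2$.

For a polynomial $f$ and $i\ge1$, $j\ge2$, set

$$f_i=\sum_{2^{i-1}\le k<2^i}c_kp_k,\qquad a_i=2^i\|f_i\|,\qquad b_j=\|\mathcal D_j\dot f\|.$$

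Then $\sum a_i^2\asymp\sum k^2c_k^2$ and $\sum b_j^2\asymp\|\dot f\|^2$. By Young's convolution inequality, it suffices to prove

$$b_j\lesssim\sum_i2^{-\tau|i-j|}a_i,\qquad a_i\lesssim\sum_j2^{-\tau|i-j|}b_j. \tag{A.6}$$

**The first estimate.** We form $f_i^*$ with $n=2^i$. Let $i\le j$. On a cell of level $j-1$, every value of $\mathcal A_j\dot f_i$ or $\mathcal A_{j-1}\dot f_i$ is a value that $\dot f_i$ takes on that cell. This includes the end cells, because $\dot f_i(0)=\dot f_i(\pi)=0$. Lemma A.1 therefore gives $|\mathcal D_j\dot f_i|\lesssim2^{-j}4^if_i^*$, and so $\|\mathcal D_j\dot f_i\|\lesssim2^{i-j}a_i$.

Now let $i>j$. The nonzero values of $\mathcal A_j\dot f_i$ are difference quotients of $f_i$ at the level $j$ nodes $t\in(0,\pi)$. By doubling and (A.5),

$$\|\mathcal A_j\dot f_i\|^2\lesssim4^j\sum_tf_i(t)^2m(t,h_j/2)\lesssim4^i2^{-2\tau(i-j)}\sum_tf_i(t)^2m(t,2^{-i}).$$

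The arcs in the last sum are disjoint, so that sum is $\lesssim\|f_i^*\|^2\lesssim\|f_i\|^2$. The same bound applies to $\mathcal A_{j-1}$. Hence $\|\mathcal D_j\dot f_i\|\lesssim2^{-\tau(i-j)}a_i$. Summing over $i$ proves the first estimate.

**The second estimate.** Let $\mathcal I_jf$ be the continuous function that interpolates $f$ at the level $j$ nodes in $(0,\pi)$, is constant on the end cells, and is linear in $\theta$ on the other cells. Then $\mathcal I_1f$ is constant and $\mathcal I_jf\to f$ uniformly.

Put $u_j=\mathcal I_jf-\mathcal I_{j-1}f$, extended evenly, so that $\dot u_j=\mathcal D_j\dot f$ on $[0,\pi]$. With $n=2^{i-1}$,

$$a_i\le2^iE_n(f)\le2^i\sum_jE_n(u_j).$$

Each cell of level $j-1$ has an endpoint where $u_j$ vanishes, and $\dot u_j$ is constant on each half of the cell. Doubling gives $E_n(u_j)\le\|u_j\|\lesssim2^{-j}b_j$. This handles the terms $j\ge i$.

For $j<i$, write $\ddot u_j=\sum_ts_t\delta_t$, where $t$ runs over the level $j$ nodes on the circle. Doubling gives $\sum_ts_t^2m(t,h_j)\lesssim b_j^2$. Comparing Fourier coefficients, we find

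$$u_j-K_n*u_j=\sum_ts_tR_n(\cdot-t),\qquad R_n(\theta)=-\frac1{2\pi}\sum_{k\ne0}\frac{1-\chi(k/n)}{k^2}e^{ik\theta}.$$

By (A.2), $|R_n(\theta)|\lesssim n^{-1}(1+n|\theta|)^{-L}$. The nodes are at least $1/n$ apart, so the Cauchy–Schwarz inequality and (A.1) give

$$E_n(u_j)^2\lesssim n^{-2}\sum_ts_t^2m(t,1/n)\lesssim4^{-i}2^{-\eta(i-j)}b_j^2.$$

This completes the proof of (A.6). ∎

### A.3. Proof of Theorem 3.2: necessity and uniqueness

Assume (2.4) for a finite nonzero measure $\nu$ on $[-1,1]$.

**Step 1: $\lambda_k\lesssim\lambda_n$ for $n\le k\le2n$.** Let $\omega_n(\mu)$ be the least $L^2(\mu)$ norm of a polynomial with leading term $(2x)^n$, and define $\omega_n(\nu)$ likewise. Minimize $\int(f')^2d\nu$ over all $f$ that equal $p_n$ plus terms of lower degree. By (2.4), the minimum lies in $[\lambda_n/\kappa,\lambda_n]$. Hence

$$\lambda_n\asymp n^2\,\omega_{n-1}(\nu)^2/\omega_n(\mu)^2.$$

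For $l\ge1$, the polynomial $2\cos l\theta$ has leading term $(2x)^l$. Multiplying by it shows that $\omega_{k-1}(\nu)\le2\omega_{n-1}(\nu)$.

It remains to show that $\omega_n(\mu)\lesssim\omega_k(\mu)$. Let $q$ attain $\omega_k(\mu)$. Then $T=e^{ik\theta}q=1+\sum_{l=1}^{2k}t_le^{il\theta}$ with real $t_l$. The function $2\operatorname{Re}(e^{-in\theta}K_n*T)$ equals $2\cos n\theta$ plus cosines of lower order, so it competes for $\omega_n(\mu)$. Forming $T^*$ with degree $4n$, we have $|K_n*T|\lesssim T^*$. Lemma A.1(c) now gives $\omega_n(\mu)\lesssim\|T\|=\omega_k(\mu)$.

**Step 2: $\lambda_k\gtrsim\lambda_n>0$ for $k\ge n\ge1$.** Let $S_n=\sum_{k\le n}\lambda_k$, which is positive because $\nu\ne0$. For $k\ge n$ we have $\Delta_k\le(n/k)\Delta_n$. Integrating (A.3) against $\nu$ therefore gives

$$S_k\gtrsim(k/n)^2S_n. \tag{A.7}$$

In particular, $S_{rn}\ge2S_n$ for some fixed integer $r$. By Step 1,

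$$S_n\le\sum_{n<k\le rn}\lambda_k\lesssim n\lambda_n\lesssim\sum_{n/2\le k\le n}\lambda_k\le S_n.$$

Thus $\lambda_n\asymp S_n/n$, and the claim follows from (A.7).

Together with (2.4), this gives

$$\int(g')^2d\nu\lesssim\lambda_n\|g\|^2\qquad(\deg g\le n), \tag{A.8}$$

$$\lambda_kE_k(g)^2\lesssim\int(g')^2d\nu\qquad(g\in C^1[-1,1]). \tag{A.9}$$

For (A.9) we also used the density of polynomials in $C^1[-1,1]$.

**Step 3: a local inequality.** We claim that there is $\varepsilon\in(0,1)$ with the following property. Suppose $3J\subset[-1,1]$ and $|\arccos(3J)|\le\varepsilon/k$. Then every continuous $h\ge0$ supported in $J$ satisfies

$$\lambda_k\,\mu(J)\Big(\int h\,dx\Big)^2\lesssim\int h^2\,d\nu. \tag{A.10}$$

Normalize $\int h\,dx=1$ and put $g(x)=\int_{-1}^xh$. Then $0\le g\le1$, and $g$ equals $0$ and $1$ on the two outer thirds of $3J$. Let $T$ be its best approximation of degree less than $k$. By (A.9), it suffices to show that $\|g-T\|^2\gtrsim\mu(J)$.

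If $|g-T|\ge\frac13$ throughout one of the outer thirds, this follows from doubling. Otherwise $T$ varies by at least $\frac13$ on $3J$, so $|\dot T(\theta)|\ge k/(3\varepsilon)$ at some $\theta\in\arccos(3J)$. For small $\varepsilon$, Lemma A.1(a) forces $T^*(\theta)\ge4$. On the arc $B$ from Lemma A.1(b), we then have $|g-T|\ge|T|/2$. Therefore $\|g-T\|^2\gtrsim m(\theta,1/k)\gtrsim\mu(J)$.

**Step 4: identification of $\nu$ and $\lambda_n$.** For large $n$, divide $[-1,1]$ at the points $\cos(\pi l/n)$. Each resulting closed interval $J$ has $|J|\asymp\Delta_n(\theta)$ for $\theta\in\arccos J$.

Apply (A.8) to boundedly many of the polynomials from Lemma A.2, chosen so that their intervals of radius $\delta/n$ cover $\arccos J$. This gives $\nu(J)\lesssim\lambda_n|J|^2\mu(J)$.

Next apply (A.10) to the middle third of $J$, with $k=\lfloor\varepsilon n/\pi\rfloor$ and a function $h\lesssim|J|^{-1}$ of integral one. Since $\lambda_k\asymp\lambda_n$, this gives the reverse inequality for the interior of $J$.

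On $J$ we have $1-x^2\lesssim n^2|J|^2$, and the two sides are comparable on the middle third. Hence

$$\nu(J)\asymp\nu(\operatorname{int}J)\asymp\frac{\lambda_n}{n^2}\int_J(1-x^2)\,d\mu.$$

Summing over $J$ shows that $\lambda_n\asymp n^2$. Testing against nonnegative continuous functions and letting $n\to\infty$ then gives $\nu\asymp(1-x^2)\mu$.

**Step 5: the $A_2$ condition.** Let $J$ have center $x_0$ and length at most $\varepsilon'(1-x_0^2)$, where $\varepsilon'$ is small. Then $|\arccos(3J)|\asymp|J|/\sqrt{1-x_0^2}$, so (A.10) applies with some $k\asymp\sqrt{1-x_0^2}/|J|$. By Step 4, it becomes

$$\mu(J)\Big(\int_Jh\,dx\Big)^2\lesssim|J|^2\int_Jh^2\,d\mu.$$

By density in $L^2(\mu+dx)$, this holds for all bounded Borel $h\ge0$ on $J$.

Let $\rho$ be the density of the absolutely continuous part of $\mu$, and let $Z$ be a Lebesgue null set carrying the singular part. Take $h=\mathbf 1_{J\setminus Z}/(\rho+t)$, for which $\int h^2d\mu\le\int h\,dx$. Letting $t\downarrow0$ gives

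$$\mu(J)\int_J\rho^{-1}dx\lesssim|J|^2.$$

By the Cauchy–Schwarz inequality, $\mu(J)\lesssim\int_J\rho\,dx$ for all these intervals. Hence $\mu$ is absolutely continuous. The last remark of A.1 now gives (3.1). ∎

### A.4. Proof of Corollary 3.3

The density (3.2) is doubling and satisfies (3.1). Hence $\mathbf{PGP}$ has spectrum in $[\kappa^{-1},\kappa]$ for some $\kappa=\kappa(\rho)$.

The ratio of $\rho$ to the Chebyshev density is $2\pi w$. Badkov's estimate for generalized Jacobi polynomials [3] gives $\sup_{k,\theta}wp_k^2<\infty$ for the stated exponents. Also, $w$ is comparable to a product of nonnegative powers of distances to finitely many points, so $w(\theta)\lesssim k\,m(\theta,1/k)$. By Lemma A.1(a) and (b),

$$w(\theta)\dot p_k(\theta)^2\lesssim k^3\int_Bp_k^2\,dm\lesssim k^2\asymp\lambda_k.$$

Choose $C_0\ge1$ with $2\pi wp_k^2\le C_0$ and $2\pi w\dot p_k^2\le C_0\lambda_k$. Taking products and using (2.3) gives $\beta_L\le C_0^d$.

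We use the following consequence of [7, Theorem 1.1]. Let $X_1,\dots,X_N$ be independent copies of $X\in\mathbb R^M$ with $\|X\|_\infty^2\le K$. Let $Y\subset\{\|\mathbf y\|_1\le\sqrt r\}$, where $K,r\ge1$. If

$$N\ge C_\delta Kr\,[\log^2(2Kr)\log(eM)+\log(2/\epsilon)],$$

then with probability at least $1-\epsilon$,

$$\sup_Y\Big|\frac1N\sum_j\langle\mathbf y,X_j\rangle^2-\mathbb E\langle\mathbf y,X\rangle^2\Big|\le\delta\Big(1+\sup_Y\mathbb E\langle\mathbf y,X\rangle^2\Big).$$

Let $X_j$ be the sum, with independent random signs, of the $d+1$ rows of $\widehat{\mathbf\Phi}$ belonging to the $j$th point. Then $\mathbb EXX^T=\mathbf{PGP}$, and we may take $K=(d+1)C_0^d$. Choose $Y=\{\|\mathbf y\|_2=1,\ \|\mathbf y\|_1\le4\sqrt s\}$ and $\delta(1+\kappa)<\kappa^{-1}$.

On the resulting event, $Y$ contains no null vector of $\widehat{\mathbf\Phi}$. The null vector $\mathbf y=\hat{\mathbf y}-\mathbf P^{-1}\mathbf c$ therefore satisfies $4\sqrt s\|\mathbf y\|_2\le\|\mathbf y\|_1$. Let $S$ index the $s$ largest entries of $\mathbf P^{-1}\mathbf c$ in modulus. Minimality of $\hat{\mathbf y}$ gives

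$$\|\mathbf y\|_1\le2\|\mathbf y_S\|_1+2\sigma_s(\mathbf P^{-1}\mathbf c)_1\le\tfrac12\|\mathbf y\|_1+2\sigma_s(\mathbf P^{-1}\mathbf c)_1.$$

The error bound follows. ∎

### A.5. Proof of Theorem 3.4 for $\gamma>1$

Put $\Lambda_n=n^{2-2/\gamma}$. We show that $\|f'\|^2\asymp\sum\Lambda_kc_k^2$ by a standard interpolation argument. By (2.1), this statement is unchanged when $\rho$ is replaced by a comparable density. We may thus take $\rho=e^{-Q}$, where $Q$ is smooth and convex and $Q-|x|^\gamma$ is constant for $|x|\ge1$.

The Markov–Bernstein and Jackson–Favard inequalities for Freud weights [13] state that, for $n\ge1$,

$$\|g'\|^2\lesssim\Lambda_n\|g\|^2\quad(\deg g\le n),\qquad\Lambda_nE_n(g)^2\lesssim\|g'\|^2\quad(g\in C^1,\ g'\in L^2(\mu)). \tag{A.11}$$

For $n=1$, the second is the Poincaré inequality. The operator $\mathcal Lg=-g''+Q'g'$ is nonnegative and essentially self-adjoint on $C_c^\infty$ in $L^2(\mu)$ [4]. Its domain contains the polynomials.

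**Upper bound.** For a polynomial $g$, integration by parts gives $\|Q'g\|^2=\int(Q''g^2+2Q'gg')\,d\mu$. Since $Q''\le\frac12Q'^2+C$, we obtain $\|Q'g\|\lesssim\|g\|+\|g'\|$. By (A.11), the dyadic blocks $f_i$, defined as in A.2, satisfy $\|\mathcal Lf_i\|\lesssim\Lambda_{2^i}\|f_i\|$. With $a_i=\Lambda_{2^i}^{1/2}\|f_i\|$ and $i\le j$,

$$|\langle f_i',f_j'\rangle|=|\langle\mathcal Lf_i,f_j\rangle|\lesssim2^{-(1-1/\gamma)(j-i)}a_ia_j.$$

Summing gives $\|f'\|^2\lesssim\sum a_i^2\asymp\sum\Lambda_kc_k^2$.

**Lower bound.** For $g\in C_c^\infty$, integration by parts and convexity give

$$\|\mathcal Lg\|^2=\|g''\|^2+\int Q''(g')^2d\mu\ge\|g''\|^2.$$

Two applications of (A.11) yield, for $n\ge2$,

$$E_n(g)\lesssim\Lambda_n^{-1/2}E_{n-1}(g')\lesssim\Lambda_n^{-1}\|\mathcal Lg\|.$$

The resulting bound on $E_n(g)$ extends to the domain of $\mathcal L$.

Let $e_f$ be the spectral measure of $f$ for $\mathcal L$. Splitting $f$ at the spectral value $\Lambda_n$ gives

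$$\Lambda_nE_n(f)^2\lesssim\int\min(\Lambda_n,\,t^2/\Lambda_n)\,de_f(t).$$

The sum of these bounds over $n=2,4,8,\dots$ is $\lesssim\int t\,de_f=\|f'\|^2$. Adding the term $n=1$ from (A.11), we conclude that

$$\sum_k\Lambda_kc_k^2\lesssim\sum_{i\ge0}\Lambda_{2^i}E_{2^i}(f)^2\lesssim\|f'\|^2.$$

Taking $f=p_k$ gives $\lambda_k\asymp\Lambda_k$, and (2.4) follows. ∎
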